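# A SHORT PROOF OF THE ERROR ESTIMATE FOR THREE DIMENSIONAL PARABOLIC OPTIMAL CONTROL PROBLEMS WITH POINTWISE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the heat equation by an interior point source in a convex polyhedron in $\mathbb R^3$. The state is approximated by piecewise constants in time and by linear elements on quasi-uniform meshes in space. Leykekhman and Vexler [*SIAM J. Control Optim.*, 54 (2016), pp. 2403–2435] proved that the controls converge in $L^2$ with order $\sqrt k+h$ up to logarithmic factors. We give a short proof based on energy estimates, Hardy's inequality, and multiplication by affine functions. It uses neither $L^p$ maximal regularity nor maximum norm finite element theory. The proof also removes the logarithms, allows arbitrary time steps, and requires only that the desired state belong to $L^2(I;L^3(\Omega))$. As in the original result, the constant depends on the distance from the source to the boundary.

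**Key words.** optimal control, point source, heat equation, finite elements, weighted norms, Hardy's inequality, error estimates

**AMS subject classifications.** 49M25, 65M15, 65M60

## 1. Introduction.

This paper concerns the finite element approximation of the problem

$$\min_{q,u} J(q,u):=\frac12\int_0^T\|u(t)-\widehat u(t)\|_{L^2(\Omega)}^2\,dt+\frac\alpha2\int_0^T|q(t)|^2\,dt, \tag{1.1}$$

where the state $u$ and the control $q$ are related by

$$u_t-\Delta u=q(t)\delta_{x_0}\ \text{ in } I\times\Omega,\qquad u=0\ \text{ on } I\times\partial\Omega,\qquad u(0)=0, \tag{1.2}$$

and $q$ ranges over

$$Q_{\rm ad}=\{q\in L^2(I):\ q_a\le q\le q_b \text{ a.e.}\}. \tag{1.3}$$

The data are the interval $I=(0,T)$, a bounded convex polyhedron $\Omega\subset\mathbb R^3$, a point $x_0\in\Omega$ at distance $d$ from $\partial\Omega$, a number $\alpha>0$, bounds $-\infty\le q_a<q_b\le\infty$, and a desired state $\widehat u\in L^2(I;L^3(\Omega))$. We discretize by the cG(1)dG(0) method, with maximal time step $k$ and a quasi-uniform mesh of size $h$. The continuous and discrete optimal controls are denoted by $\bar q$ and $\bar q_{kh}$.

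Gong, Hinze, and Zhou [4] obtained the order $k^{1/2}+h^{1/2}$ for this problem when $k=\mathcal O(h^3)$. Leykekhman and Vexler, who had treated two dimensions in [7], removed the coupling and proved in [8, Theorem 4.3] that

$$\|\bar q-\bar q_{kh}\|_{L^2(I)}\le c_d\,\alpha^{-1}\max(\alpha^{-\frac52},1)\Big(\ln\frac Tk\Big)^6|\ln h|^2\,(k^{\frac12}+h)\,\|\widehat u\|_{L^\infty(I;L^3(\Omega))}. \tag{1.4}$$

They work with $0\in[q_a,q_b]$, $d>4h$, and mild conditions on the time mesh. Their proof first establishes Hölder regularity of the optimal solution by a bootstrap argument. It then uses global and interior best approximation results in $L^\infty(\Omega;L^2(I))$. These rest on discrete maximal regularity in $L^p$ spaces, including $p=1$ [9], and on pointwise elliptic theory [10, 19]. Related methods give space-time maximum norm estimates [11] and cover moving sources in the plane [12]. We know of no other proof of (1.4).

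We prove in Theorem 4.2 that, for $0\in[q_a,q_b]$ and any time mesh,

$$\|\bar q-\bar q_{kh}\|_{L^2(I)}\le c_d\,\alpha^{-1}(1+\alpha^{-\frac12})\,(k^{\frac12}+h)\,\|\widehat u\|_{L^2(I;L^3(\Omega))}. \tag{1.5}$$

This implies (1.4); see Remark 4.3. The theorem also gives a version for general control bounds. With $\varepsilon=k^{1/2}+h$ and $\sigma=(|x-x_0|^2+\varepsilon^2)^{1/2}$, the proof reduces to two bounds that hold for every $q\in L^2(I)$:

$$\|\sigma^{-1}u\|_{L^2(I\times\Omega)}\le c_d\,\varepsilon^{-\frac12}\|q\|_{L^2(I)},\qquad \|\sigma(u-u_{kh})\|_{L^2(I\times\Omega)}\le c_d\,\varepsilon^{\frac32}\|q\|_{L^2(I)}.$$

In particular, no regularity of $\bar q$ is needed.

The simplification comes from the power of the weight. The best approximation results of [8], which we neither use nor reprove, call for a weight of the form $\sigma^{3/2}$. The lower order terms produced by that weight are controlled there by $L^1$ theory. For the control problem the first power suffices. Since $\sigma^2$ is a sum of squares of four affine functions $\ell$, and

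$$(\partial_t-\Delta)(\ell v)=\ell\,(\partial_t-\Delta)v-2\nabla\ell\cdot\nabla v, \tag{1.6}$$

the only lower order term is an unweighted gradient. The basic energy estimate controls it.

Several ingredients come from earlier work. Weighted norms were introduced into finite element analysis by Natterer [15] and Nitsche [16], and multiplication by coordinate functions is a familiar device in that literature. The first power of the weight, combined with the unweighted energy estimate, underlies the two-dimensional arguments of [7, 12], which build on Rannacher [18]. We use the simplest case of the superapproximation property of Nitsche and Schatz [17]; see also [1]. Lemma 5.1 is a local form of a special case of Stein's theorem on power weights [20], for which we include a proof. Closest to our section 4 is the recent preprint [13] on elliptic problems with controls on a curve. There, too, the control error is derived from a $\sigma$-weighted state error and a Hardy inequality, but the weighted error is obtained from a dyadic decomposition and local pointwise estimates.

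We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(I\times\Omega)$. A set as subscript, as in $\|\cdot\|_I$ or $\|\cdot\|_\Omega$, indicates $L^2$ on that set. Constants $c$ depend at most on $\Omega$, $T$, and the quasi-uniformity constant. Constants $c_d$ may also depend on $d$.

Section 2 contains weighted estimates for the continuous problem. In section 3 we describe the scheme and state two error estimates at the point $x_0$, from which the main result is derived in section 4. Section 5 supplies the elliptic tools, and the two estimates are proved in sections 6 and 7.

## 2. Continuous problem and weighted regularity.

We begin with some textbook facts; see [3, 5]. Convexity of $\Omega$ implies that every $y\in H^1_0(\Omega)$ with $\Delta y\in L^2(\Omega)$ satisfies

$$\|y\|_{H^2(\Omega)}\le c\|\Delta y\|_\Omega. \tag{2.1}$$

For $f,g\in L^2(I\times\Omega)$, the forward and backward problems

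$$v_t-\Delta v=g,\qquad v(0)=0, \tag{2.2}$$

$$-z_t-\Delta z=f,\qquad z(T)=0, \tag{2.3}$$

have unique solutions in $H^1(I;L^2(\Omega))\cap L^2(I;H^2(\Omega)\cap H^1_0(\Omega))$. Because $(v_t,v)\ge0$ and $(v_t,-\Delta v)\ge0$, we have

$$\|\nabla v\|^2\le(g,v),\qquad \|v_t\|^2+\|\Delta v\|^2\le\|g\|^2. \tag{2.4}$$

Hardy's inequality states that, for any $a\in\mathbb R^3$,

$$\big\||x-a|^{-1}y\big\|_{\mathbb R^3}\le2\|\nabla y\|_{\mathbb R^3}\qquad\text{for all } y\in H^1(\mathbb R^3). \tag{2.5}$$

It applies to $H^1_0(\Omega)$ through extension by zero.

Let $R=\sqrt T+\operatorname{diam}\Omega$. For $0<\rho\le R$ we define the weight

$$\sigma_\rho(x)=\sqrt{|x-x_0|^2+\rho^2}.$$

It satisfies $\rho\le\sigma_\rho\le2R$ on $\Omega$, and

$$\sigma_\rho^2=\sum_{j=0}^3\ell_j^2,\qquad\text{where }\ \ell_0=\rho,\quad \ell_j(x)=(x-x_0)_j\quad(j=1,2,3). \tag{2.6}$$

Point values are controlled by

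$$|y(x_0)|\le c_d\big(\rho^{-\frac12}\|\sigma_\rho^{-1}y\|_\Omega+\rho^{\frac32}\|\sigma_\rho^{-1}\nabla^2y\|_\Omega\big)\qquad\text{for all } y\in H^2(\Omega). \tag{2.7}$$

To see this, let $B_r$ be the ball about $x_0$ of radius $r=d\rho/R$. Then $B_r\subset\Omega$ and $\sigma_\rho\le2\rho$ on $B_r$. Scaling the embedding $H^2\hookrightarrow C$ on the unit ball gives $|y(x_0)|\le c(r^{-3/2}\|y\|_{B_r}+r^{1/2}\|\nabla^2y\|_{B_r})$, and (2.7) follows.

**LEMMA 2.1.** *Let $\sigma=\sigma_\rho$ with $0<\rho\le R$. The solutions of* (2.2) *and* (2.3) *satisfy*

$$\|\nabla v\|\le2\|\sigma g\|,\qquad\|\sigma\Delta v\|\le6\|\sigma g\|,\qquad\|\sigma^{-1}\Delta z\|\le6\|\sigma^{-1}f\|.$$

*Proof.* By (2.4) and (2.5),

$$\|\nabla v\|^2\le\|\sigma g\|\,\|\sigma^{-1}v\|\le2\|\sigma g\|\,\|\nabla v\|,$$

which gives the first bound. By (1.6), the function $\ell_jv$ solves (2.2) with right-hand side $\ell_jg-2\nabla\ell_j\cdot\nabla v$. Hence (2.4) yields $\|\ell_jv_t\|\le\|\ell_jg-2\nabla\ell_j\cdot\nabla v\|$. Summing the squares over $j$ and using the triangle inequality, we find

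$$\|\sigma v_t\|\le\|\sigma g\|+2\|\nabla v\|\le5\|\sigma g\|.$$

The second bound follows from $\Delta v=v_t-g$.

The third bound is dual to the second. Since $v(0)=z(T)=0$, integration by parts gives $(\Delta z,v_t)=(-z_t,\Delta v)$. Therefore, for every $g$,

$$(\Delta z,g)=(-z_t-\Delta z,\Delta v)=(f,\Delta v)\le6\|\sigma^{-1}f\|\,\|\sigma g\|.$$

Take $g=\sigma^{-2}\Delta z$. ∎

As in [8], the state equation is understood by transposition. For $q\in L^2(I)$, the state $u(q)$ is the unique element of $L^2(I\times\Omega)$ such that

$$(u(q),f)=(q,z(\cdot,x_0))_I\qquad\text{for all } f\in L^2(I\times\Omega), \tag{2.8}$$

where $z$ solves (2.3).

**LEMMA 2.2.** *For $q\in L^2(I)$ and $0<\rho\le R$,*

$$\|\sigma_\rho^{-1}u(q)\|\le c_d\,\rho^{-\frac12}\|q\|_I.$$

*Proof.* Write $\sigma=\sigma_\rho$. After reversing time, the estimates for $v$ apply to $z$. Thus (2.5) and Lemma 2.1 give $\|\sigma^{-1}z\|\le2\|\nabla z\|\le4\|\sigma f\|$. From (2.1), (2.4), and $\sigma\ge\rho$ we get $\|\sigma^{-1}\nabla^2z\|\le c\rho^{-1}\|f\|\le c\rho^{-2}\|\sigma f\|$. By (2.7),

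$$\|z(\cdot,x_0)\|_I\le c_d\,\rho^{-\frac12}\|\sigma f\|.$$

Now choose $f=\sigma^{-2}u(q)$ in (2.8). ∎

The functional $q\mapsto J(q,u(q))$ is continuous and strongly convex. Its unique minimizer $\bar q\in Q_{\rm ad}$ satisfies

$$(u(\bar q)-\widehat u,\,u(q-\bar q))+\alpha(\bar q,\,q-\bar q)_I\ge0\qquad\text{for all } q\in Q_{\rm ad}. \tag{2.9}$$

## 3. Discretization and error estimates at the source.

Let $0=t_0<\dots<t_M=T$ be any partition, and put $I_m=(t_{m-1},t_m]$, $k_m=t_m-t_{m-1}$, and $k=\max_mk_m$. In space we take a conforming mesh of tetrahedra $\tau$ with maximal diameter $h$. It is quasi-uniform, meaning that $h\le c|\tau|^{1/3}$ for all $\tau$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions and $i_h$ the nodal interpolant. The spaces $X_k^0$ and $X^{0,1}_{k,h}$ consist of the functions that are constant in time on each $I_m$, with values in $H_0^1(\Omega)$ and in $V_h$, respectively.

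For a function $v$ with constant values $v_m\in L^2(\Omega)$ on $I_m$, set $v_0=v_{M+1}=0$ and

$$D_kv|_{I_m}=\frac{v_m-v_{m-1}}{k_m},\qquad D_k^*v|_{I_m}=\frac{v_m-v_{m+1}}{k_m}.$$

Summation by parts shows that $D_k^*$ is the adjoint of $D_k$. Summing the inequality $2(v_m-v_{m-1},v_m)_\Omega\ge\|v_m\|_\Omega^2-\|v_{m-1}\|_\Omega^2$, and its analogue for gradients, gives

$$(D_kv,v)\ge0,\qquad(\nabla D_kv,\nabla v)\ge0\qquad\text{for all } v\in X_k^0. \tag{3.1}$$

On $X_k^0\times X_k^0$ the bilinear form of the dG(0) method is

$$B(v,\varphi)=(D_kv,\varphi)+(\nabla v,\nabla\varphi).$$

The semidiscrete approximations $v_k,z_k\in X^0_k$ of (2.2) and (2.3) are given by

$$B(v_k,\varphi)=(g,\varphi),\qquad B(\varphi,z_k)=(f,\varphi)\qquad\text{for all }\varphi\in X_k^0. \tag{3.2}$$

The fully discrete approximation $z_{kh}\in X_{k,h}^{0,1}$ of (2.3) is given by

$$B(\varphi,z_{kh})=(f,\varphi)\qquad\text{for all }\varphi\in X_{k,h}^{0,1}. \tag{3.3}$$

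If $P_k$ denotes averaging in time over each $I_m$, then (3.2) reads

$$D_kv_k-\Delta v_k=P_kg,\qquad D_k^*z_k-\Delta z_k=P_kf. \tag{3.4}$$

In particular, $v_k$ and $z_k$ take values in $H^2(\Omega)$.

**LEMMA 3.1.** *Let $\sigma=\sigma_\rho$ with $0<\rho\le R$. Then*

$$\|\sigma\Delta v_k\|\le6\|\sigma g\|,\qquad\|\sigma^{-1}\Delta z_k\|\le6\|\sigma^{-1}f\|.$$

*Proof.* By (3.1), the estimates (2.4) hold with $D_k$ in place of $\partial_t$. So does the identity (1.6). The first part of the proof of Lemma 2.1 therefore gives $\|\sigma\Delta v_k\|\le6\|\sigma P_kg\|\le6\|\sigma g\|$. By (3.4),

$$(\Delta z_k,g)=(\Delta z_k,D_kv_k-\Delta v_k)=(D_k^*z_k-\Delta z_k,\Delta v_k)=(f,\Delta v_k),$$

and the choice $g=\sigma^{-2}\Delta z_k$ gives the second bound. ∎

Following the usual splitting (see, e.g., [14]), we treat the temporal and spatial errors separately. In the next two theorems $f\in L^2(I\times\Omega)$ is arbitrary, and $z$, $z_k$, $z_{kh}$ solve (2.3), (3.2), (3.3).

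**THEOREM 3.2** (temporal error). *For $k^{1/2}\le\rho\le R$,*

$$\|(z-z_k)(\cdot,x_0)\|_I\le c_d\,\rho^{\frac32}\|\sigma_\rho^{-1}f\|.$$

**THEOREM 3.3** (spatial error). *For $h\le\rho\le R$,*

$$\|(z_k-z_{kh})(\cdot,x_0)\|_I\le c_d\,\rho^{\frac32}\|\sigma_\rho^{-1}f\|.$$

We postpone the proofs to sections 6 and 7.

## 4. Error estimate for the optimal control problem.

For $q\in L^2(I)$, the discrete state $u_{kh}(q)\in X^{0,1}_{k,h}$ solves

$$B(u_{kh}(q),\varphi)=(q,\varphi(\cdot,x_0))_I\qquad\text{for all }\varphi\in X_{k,h}^{0,1}. \tag{4.1}$$

The discrete optimal control $\bar q_{kh}$ is the unique minimizer of $J(q,u_{kh}(q))$ over $Q_{\rm ad}$. This is the variational discretization of [6], which is also the scheme in [8]. The optimality condition is

$$(u_{kh}(\bar q_{kh})-\widehat u,\,u_{kh}(q-\bar q_{kh}))+\alpha(\bar q_{kh},\,q-\bar q_{kh})_I\ge0\qquad\text{for all } q\in Q_{\rm ad}. \tag{4.2}$$

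In this section we write $\varepsilon=k^{1/2}+h$, $\sigma=\sigma_\varepsilon$, and $e(q)=u(q)-u_{kh}(q)$. Note that $\varepsilon\le R$.

**THEOREM 4.1.** *For every $q\in L^2(I)$,*

$$\|\sigma e(q)\|\le c_d\,\varepsilon^{\frac32}\|q\|_I,\qquad\|e(q)\|_{L^2(I;L^{3/2}(\Omega))}\le c_d\,\varepsilon\|q\|_I.$$

*Proof.* By (3.3) and (4.1), we have $(u_{kh}(q),f)=B(u_{kh}(q),z_{kh})=(q,z_{kh}(\cdot,x_0))_I$. We subtract this from (2.8) and apply Theorems 3.2 and 3.3 with $\rho=\varepsilon$:

$$(e(q),f)=(q,(z-z_{kh})(\cdot,x_0))_I\le c_d\,\varepsilon^{\frac32}\|q\|_I\,\|\sigma^{-1}f\|.$$

The choice $f=\sigma^2e(q)$ gives the first bound. The second follows by Hölder's inequality, because $\|\sigma^{-1}\|_{L^6(\mathbb R^3)}=c\,\varepsilon^{-1/2}$. ∎

We now come to the main result.

**THEOREM 4.2.** *Let the data be as in section* 1*, let the spatial mesh be quasi-uniform, and let the time partition be arbitrary. Then*

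$$\|\bar q-\bar q_{kh}\|_{I}\le c_d\,\alpha^{-1}(k^{\frac12}+h)\big(\|\widehat u\|_{L^2(I;L^3(\Omega))}+\|\bar q\|_I\big). \tag{4.3}$$

*If $0\in[q_a,q_b]$, then* (1.5) *holds.*

*Proof.* Put $p=\bar q-\bar q_{kh}$. Take $q=\bar q_{kh}$ in (2.9) and $q=\bar q$ in (4.2), and add the two inequalities. Using $u_{kh}(\bar q_{kh})=u_{kh}(\bar q)-u_{kh}(p)$, we obtain

$$\begin{aligned}\alpha\|p\|_I^2+\|u_{kh}(p)\|^2&\le(u_{kh}(\bar q)-\widehat u,\,u_{kh}(p))-(u(\bar q)-\widehat u,\,u(p))\\&=(\widehat u,e(p))-(u(\bar q),e(p))-(e(\bar q),u(p))+(e(\bar q),e(p)).\end{aligned}$$

By Theorem 4.1, the first term is at most $c_d\,\varepsilon\|\widehat u\|_{L^2(I;L^3(\Omega))}\|p\|_I$. The sum of the other three is at most

$$\|\sigma^{-1}u(\bar q)\|\,\|\sigma e(p)\|+\|\sigma e(\bar q)\|\,\|\sigma^{-1}u(p)\|+\varepsilon^{-2}\|\sigma e(\bar q)\|\,\|\sigma e(p)\|.$$

Lemma 2.2 and Theorem 4.1 bound this by $c_d\,\varepsilon\|\bar q\|_I\|p\|_I$, which proves (4.3).

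If $0\in[q_a,q_b]$, then $\alpha\|\bar q\|_I^2\le2J(0,0)=\|\widehat u\|^2\le c\|\widehat u\|^2_{L^2(I;L^3(\Omega))}$. Inserting this into (4.3) gives (1.5). ∎

*Remark* 4.3. To deduce (1.4) from (1.5), use

$$1+\alpha^{-\frac12}\le2\max(\alpha^{-\frac52},1),\qquad\|\widehat u\|_{L^2(I;L^3(\Omega))}\le\sqrt T\,\|\widehat u\|_{L^\infty(I;L^3(\Omega))}.$$

The assumption $k\le T/4$ of [8] gives $\ln(T/k)>1$. As usual in estimates of the form (1.4), $|\ln h|$ is understood to be bounded away from zero.

## 5. Elliptic estimates in weighted norms.

The first lemma is a weighted version of (2.1).

**LEMMA 5.1.** *Let $\sigma=\sigma_\rho$ with $0<\rho\le R$. For all $y\in H^2(\Omega)\cap H_0^1(\Omega)$,*

$$\|\sigma^{-1}\nabla^2y\|_\Omega\le c_d\|\sigma^{-1}\Delta y\|_\Omega.$$

*Proof.* We may assume $x_0=0$, and we first work on $\mathbb R^3$. Fix $i,j$, let $\mathcal F$ be the unitary Fourier transform, and put $m(\xi)=\xi_i\xi_j/|\xi|^2$. For $\phi\in C_c^\infty(\mathbb R^3)$ define $G\phi=\mathcal F^{-1}(m\mathcal F\phi)$. Since $|m|\le1$ and $|\nabla m|\le c|\xi|^{-1}$, we have $m\mathcal F\phi\in H^1(\mathbb R^3)$. Plancherel's theorem and Hardy's inequality in the variable $\xi$ give

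$$\begin{aligned}\big\||x|G\phi\big\|_{\mathbb R^3}=\|\nabla(m\mathcal F\phi)\|_{\mathbb R^3}&\le\|\nabla\mathcal F\phi\|_{\mathbb R^3}+c\big\||\xi|^{-1}\mathcal F\phi\big\|_{\mathbb R^3}\\&\le c\|\nabla\mathcal F\phi\|_{\mathbb R^3}=c\big\||x|\phi\big\|_{\mathbb R^3}.\end{aligned}$$

Together with $\|G\phi\|_{\mathbb R^3}\le\|\phi\|_{\mathbb R^3}$, this shows that $\|\sigma G\phi\|_{\mathbb R^3}\le c\|\sigma\phi\|_{\mathbb R^3}$. For $Y\in H^2(\mathbb R^3)$ it follows that

$$(\partial_i\partial_jY,\phi)_{\mathbb R^3}=(\Delta Y,G\phi)_{\mathbb R^3}\le c\|\sigma^{-1}\Delta Y\|_{\mathbb R^3}\|\sigma\phi\|_{\mathbb R^3}.$$

By density, $\|\sigma^{-1}\nabla^2Y\|_{\mathbb R^3}\le c\|\sigma^{-1}\Delta Y\|_{\mathbb R^3}$.

Apply this to $Y=\omega y$, where $\omega\in C_c^\infty(B_d)$ equals one on $B_{d/2}$. The function $1-\omega$ and the derivatives of $\omega$ vanish on $B_{d/2}$, and outside this ball $\sigma^{-1}\le2/d$. Hence

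$$\|\sigma^{-1}\nabla^2y\|_\Omega\le c\|\sigma^{-1}\Delta y\|_\Omega+c_d\|y\|_{H^2(\Omega)}.$$

The last term is bounded using (2.1) and $\sigma\le2R$. ∎

We next list the standard finite element estimates that will be used; see [2]. For $y\in H^2(\tau)$,

$$\|y-i_hy\|_\tau+h\|\nabla(y-i_hy)\|_\tau+h^{\frac32}\|y-i_hy\|_{L^\infty(\tau)}\le ch^2\|\nabla^2y\|_\tau. \tag{5.1}$$

For $\chi\in V_h$, the inverse inequalities and the embedding $H_0^1(\Omega)\hookrightarrow L^6(\Omega)$ give

$$h\|\nabla\chi\|_\Omega+h^{\frac32}\|\chi\|_{L^\infty(\Omega)}\le c\|\chi\|_\Omega,\qquad\|\chi\|_{L^\infty(\Omega)}\le ch^{-\frac12}\|\nabla\chi\|_\Omega. \tag{5.2}$$

The Ritz projection $R_h\colon H^1_0(\Omega)\to V_h$ is defined by $(\nabla(y-R_hy),\nabla\chi)_\Omega=0$ for all $\chi\in V_h$. By the Aubin–Nitsche argument,

$$\|y-R_hy\|_\Omega\le ch\|\nabla y\|_\Omega. \tag{5.3}$$

We need two consequences of (5.1). Below, $\tau_0$ is a closed cell containing $x_0$.

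**LEMMA 5.2.** (a) *For $y\in H^2(\Omega)\cap H^1_0(\Omega)$ and $\eta=y-i_hy$,*

$$\|\sigma_h^{-1}\eta\|_\Omega+h\|\sigma_h^{-1}\nabla\eta\|_\Omega+h^{\frac12}|\eta(x_0)|\le ch^2\|\sigma_h^{-1}\nabla^2y\|_\Omega.$$

(b) *For $\chi\in V_h$ and an affine function $\ell$ with $|\nabla\ell|\le1$,*

$$\|\ell\chi-i_h(\ell\chi)\|_\Omega+h\|\nabla(\ell\chi-i_h(\ell\chi))\|_\Omega\le ch^2\|\nabla\chi\|_\Omega\le ch\|\chi\|_\Omega.$$

*Proof.* (a) Since $|\nabla\sigma_h|\le1$ and $\sigma_h\ge h$, we have $\max_\tau\sigma_h\le2\min_\tau\sigma_h$ on each cell. We may therefore insert the weight into (5.1) and sum the squares over all cells. For the point value, use (5.1) on $\tau_0$, where $\sigma_h\le2h$.

(b) On each cell $|\nabla^2(\ell\chi)|\le2|\nabla\chi|$. Apply (5.1) and then (5.2). ∎

## 6. Proof of Theorem 3.2.

Write $\sigma=\sigma_\rho$, and define the piecewise constant function $\pi_kz$ by $\pi_kz|_{I_m}=z(t_{m-1})$. Since $z(T)=0$, we have $D_k^*\pi_kz=-P_kz_t$. Let $g\in L^2(I\times\Omega)$, and let $v_k$ solve (3.2). Then, by (3.2), (2.3), and (3.4),

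$$(z_k,g)=B(v_k,z_k)=(f,v_k)=(\pi_kz,D_kv_k)-(z,\Delta v_k)=(\pi_kz,g)-(z-\pi_kz,\Delta v_k).$$

With Lemma 3.1 this gives

$$(z-z_k,g)=(z-\pi_kz,\,g+\Delta v_k)\le7\|\sigma^{-1}(z-\pi_kz)\|\,\|\sigma g\|.$$

We take $g=\sigma^{-2}(z-z_k)$. The Poincaré inequality on each $I_m$, the equation $z_t=-f-\Delta z$, and Lemma 2.1 yield

$$\|\sigma^{-1}(z-z_k)\|\le7k\|\sigma^{-1}z_t\|\le49k\|\sigma^{-1}f\|. \tag{6.1}$$

On the other hand, Lemmas 5.1, 2.1, and 3.1 give

$$\|\sigma^{-1}\nabla^2(z-z_k)\|\le c_d\big(\|\sigma^{-1}\Delta z\|+\|\sigma^{-1}\Delta z_k\|\big)\le c_d\|\sigma^{-1}f\|. \tag{6.2}$$

Apply (2.7) to $(z-z_k)(t)$ and take the $L^2(I)$ norm. By (6.1) and (6.2),

$$\|(z-z_k)(\cdot,x_0)\|_I\le c_d\big(\rho^{-\frac12}k+\rho^{\frac32}\big)\|\sigma^{-1}f\|.$$

Since $k\le\rho^2$, the theorem follows. ∎

## 7. Proof of Theorem 3.3.

For each $x$, the quotient $\rho/\sigma_\rho(x)$ is nondecreasing in $\rho$. It is therefore enough to treat $\rho=h$. In this section $\sigma=\sigma_h$, and $\ell_0=h,\ell_1,\ell_2,\ell_3$ are the affine functions in (2.6). For $v,\psi\in X_k^0$ we put

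$$N(v)=h\|D_kv\|+\|\nabla v\|,\qquad\|\psi\|_h=\|\psi\|+h\|\nabla\psi\|,$$

so that

$$|B(v,\psi)|\le h^{-1}N(v)\|\psi\|_h. \tag{7.1}$$

The first lemma extends a bound from discrete test functions to all of $X_k^0$.

**LEMMA 7.1.** *Suppose that $W\in X^{0,1}_{k,h}$ satisfies $|B(W,\varphi)|\le K\|\varphi\|$ for all $\varphi\in X_{k,h}^{0,1}$. Then $\|D_kW\|\le K$, and*

$$|B(W,\psi)|\le cK\|\psi\|_h\qquad\text{for all }\psi\in X_k^0.$$

*Proof.* Define $\Delta_h\colon V_h\to V_h$ by $(-\Delta_h\chi,\chi')_\Omega=(\nabla\chi,\nabla\chi')_\Omega$ for all $\chi'\in V_h$. The choice $\varphi=D_kW-\Delta_hW$ gives $\|D_kW-\Delta_hW\|\le K$. By (3.1) we have $(D_kW,-\Delta_hW)\ge0$, and so

$$\|D_kW\|^2+\|\Delta_hW\|^2\le K^2.$$

Finally, $B(W,\psi)=(D_kW,\psi)-(\Delta_hW,R_h\psi)$, and $\|R_h\psi\|\le c\|\psi\|_h$ by (5.3). ∎

For the discrete state, Lemma 7.1 applies with $K=ch^{-3/2}\|q\|_I$. The next lemma shows that multiplying the test function by $\ell_j$ gains one power of $h$.

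**LEMMA 7.2.** *Let $q\in L^2(I)$, $w=u_{kh}(q)$, and $\ell\in\{\ell_0,\dots,\ell_3\}$. Then*

$$|B(w,\ell\psi)|\le ch^{-\frac12}\|q\|_I\,\|\psi\|_h\qquad\text{for all }\psi\in X_k^0.$$

*Proof.* Set $\kappa=h^{-1/2}\|q\|_I$.

*Step* 1: *Unweighted bounds.* By (3.1), (4.1), and (5.2),

$$\|\nabla w\|^2\le B(w,w)=(q,w(\cdot,x_0))_I\le c\kappa\|\nabla w\|.$$

Also $|B(w,\varphi)|\le ch^{-1}\kappa\|\varphi\|$ for $\varphi\in X_{k,h}^{0,1}$, by (4.1) and (5.2). Lemma 7.1 then gives $h\|D_kw\|\le c\kappa$. Hence

$$N(w)\le c\kappa. \tag{7.2}$$

*Step* 2: *Discrete test functions.* For $\varphi\in X_{k,h}^{0,1}$, equation (4.1) gives

$$B(w,\ell\varphi)=B(w,\ell\varphi-i_h(\ell\varphi))+(q,i_h(\ell\varphi)(\cdot,x_0))_I.$$

The first term is bounded by $c\kappa\|\varphi\|$, by (7.1), (7.2), and Lemma 5.2(b). For the second term, note that $|\ell|\le h$ on $\tau_0$. Therefore

$$|i_h(\ell\varphi)(t,x_0)|\le h\|\varphi(t)\|_{L^\infty(\tau_0)}\le ch^{-\frac12}\|\varphi(t)\|_\Omega.$$

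We conclude that

$$|B(w,\ell\varphi)|\le c\kappa\|\varphi\|\qquad\text{for all }\varphi\in X_{k,h}^{0,1}. \tag{7.3}$$

*Step* 3: *General test functions.* For $\psi\in X^0_k$, integration by parts gives the weak form of (1.6),

$$B(w,\ell\psi)=B(\ell w,\psi)+2(\nabla\ell\cdot\nabla w,\psi).$$

Let $W=i_h(\ell w)\in X_{k,h}^{0,1}$. Since $D_kW=i_h(\ell D_kw)$, Lemma 5.2(b) applied to $w$ and to $D_kw$ yields $N(\ell w-W)\le chN(w)$. By (7.1) and (7.2),

$$|B(w,\ell\psi)-B(W,\psi)|\le|B(\ell w-W,\psi)|+2\|\nabla w\|\,\|\psi\|\le c\kappa\|\psi\|_h. \tag{7.4}$$

For $\varphi\in X^{0,1}_{k,h}$ we have $\|\varphi\|_h\le c\|\varphi\|$ by (5.2). Thus (7.3) and (7.4) imply $|B(W,\varphi)|\le c\kappa\|\varphi\|$. Lemma 7.1 now gives $|B(W,\psi)|\le c\kappa\|\psi\|_h$ for all $\psi\in X_k^0$, and the assertion follows from (7.4). ∎

We can now prove Theorem 3.3. Let $\eta=z_k-i_hz_k$. Lemmas 5.2(a), 5.1, and 3.1 give

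$$\|\sigma^{-1}\eta\|+h\|\sigma^{-1}\nabla\eta\|+h^{\frac12}\|\eta(\cdot,x_0)\|_I\le c_d\,h^2\|\sigma^{-1}f\|. \tag{7.5}$$

By (2.6),

$$\eta=\sum_{j=0}^3\ell_j\psi_j,\qquad\text{where }\ \psi_j=\ell_j\sigma^{-2}\eta\in X_k^0.$$

We have $|\ell_j\sigma^{-2}|\le\sigma^{-1}$ and $h|\nabla(\ell_j\sigma^{-2})|\le3h\sigma^{-2}\le3\sigma^{-1}$. Hence (7.5) implies $\|\psi_j\|_h\le c_d\,h^2\|\sigma^{-1}f\|$.

Choose $q=(z_{kh}-i_hz_k)(\cdot,x_0)$ and $w=u_{kh}(q)$. By (3.2) and (3.3), $B(w,z_{kh})=B(w,z_k)$. Therefore (4.1) and Lemma 7.2 give

$$\|q\|_I^2=B(w,z_{kh}-i_hz_k)=B(w,\eta)=\sum_{j=0}^3B(w,\ell_j\psi_j)\le c_d\,h^{\frac32}\|q\|_I\,\|\sigma^{-1}f\|.$$

Since $(z_k-z_{kh})(\cdot,x_0)=\eta(\cdot,x_0)-q$, this bound and (7.5) yield

$$\|(z_k-z_{kh})(\cdot,x_0)\|_I\le c_d\,h^{\frac32}\|\sigma_h^{-1}f\|,$$

which is the assertion for $\rho=h$. ∎

## REFERENCES

[1] S. Bertoluzza, *The discrete commutator property of approximation spaces*, C. R. Acad. Sci. Paris Sér. I Math., 329 (1999), pp. 1097–1102.

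[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[3] L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, Providence, RI, 2010.

[4] W. Gong, M. Hinze, and Z. Zhou, *A priori error analysis for finite element approximation of parabolic optimal control problems with pointwise control*, SIAM J. Control Optim., 52 (2014), pp. 97–119.

[5] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[6] M. Hinze, *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[7] D. Leykekhman and B. Vexler, *Optimal a priori error estimates of parabolic optimal control problems with pointwise control*, SIAM J. Numer. Anal., 51 (2013), pp. 2797–2821.

[8] D. Leykekhman and B. Vexler, *A priori error estimates for three dimensional parabolic optimal control problems with pointwise control*, SIAM J. Control Optim., 54 (2016), pp. 2403–2435.

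[9] D. Leykekhman and B. Vexler, *Discrete maximal parabolic regularity for Galerkin finite element methods*, Numer. Math., 135 (2017), pp. 923–952.

[10] D. Leykekhman and B. Vexler, *Finite element pointwise results on convex polyhedral domains*, SIAM J. Numer. Anal., 54 (2016), pp. 561–587.

[11] D. Leykekhman and B. Vexler, *Pointwise best approximation results for Galerkin finite element solutions of parabolic problems*, SIAM J. Numer. Anal., 54 (2016), pp. 1365–1384.

[12] D. Leykekhman and B. Vexler, *Optimal a priori error estimates of parabolic optimal control problems with a moving point control*, arXiv:1701.03045, 2017.

[13] D. Leykekhman and B. Vexler, *Finite element approximation of three-dimensional elliptic optimal control problems with curve-supported controls*, preprint, arXiv:2611.15474, 2026.

[14] D. Meidner and B. Vexler, *A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part I: Problems without control constraints*, SIAM J. Control Optim., 47 (2008), pp. 1150–1177.

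[15] F. Natterer, *Über die punktweise Konvergenz finiter Elemente*, Numer. Math., 25 (1975), pp. 67–77.

[16] J. A. Nitsche, *$L_\infty$-convergence of finite element approximations*, in Mathematical Aspects of Finite Element Methods, Lecture Notes in Math. 606, Springer, Berlin, 1977, pp. 261–274.

[17] J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz–Galerkin methods*, Math. Comp., 28 (1974), pp. 937–958.

[18] R. Rannacher, *$L^\infty$-stability estimates and asymptotic error expansion for parabolic finite element equations*, in Extrapolation and Defect Correction (1990), Bonner Math. Schriften 228, University of Bonn, Bonn, 1991, pp. 74–94.

[19] A. H. Schatz and L. B. Wahlbin, *Interior maximum norm estimates for finite element methods*, Math. Comp., 31 (1977), pp. 414–442.

[20] E. M. Stein, *Note on singular integrals*, Proc. Amer. Math. Soc., 8 (1957), pp. 250–254.
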